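\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\bfin}{\beta_{\mathrm{fin}}}
\newcommand{\cO}{\mathcal{O}}

\title{The Adaptive Augmented Lagrangian Method\\ Chooses an Instance-Optimal Penalty Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The safeguarded Augmented Lagrangian method takes full dual steps and raises its penalty parameter only when feasibility stalls. We prove that this classical rule is optimal problem by problem. Its final penalty is at most a problem-dependent constant plus an absolute multiple of the smallest penalty that reaches the same accuracy with the best possible multiplier. For common parameter values the multiple is ten. The result holds near local minimizers of tame (for example, polynomial or analytic) nonconvex problems with nondegenerate constraints. It needs no second-order condition, allows nonisolated solutions, and allows any inner solver that returns sufficiently accurate stationary points. As consequences, we obtain a necessary and sufficient condition for the penalty to stay bounded, its exact order of growth otherwise, and instance-dependent gradient complexity bounds. The guarantee fails for short dual steps and for geometric penalty schedules.
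\end{abstract}

\section{Introduction}

This paper concerns the constrained problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} F(x):=f(x)+g(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
in which $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth and $g:\R^n\to\R\cup\{\infty\}$ is convex. An Augmented Lagrangian method approximately minimizes a sequence of functions
\begin{equation}\label{eq:phi}
\phi_{\beta,y}(x):=F(x)+y^Tc(x)+\frac{\beta}{2}\|c(x)\|^2 .
\end{equation}
With $J$ the Jacobian of $c$, it stops at a pair $(x,y)$ such that
\begin{equation}\label{eq:stop}
e(x,y)+\|c(x)\|\le\epsilon,\qquad e(x,y):=\dist\bigl(-\nabla f(x)-J(x)^Ty,\ \partial g(x)\bigr).
\end{equation}

A large penalty parameter $\beta$ makes \eqref{eq:phi} ill-conditioned, and the multiplier $y$ is there to keep $\beta$ small. The standard rule goes back to Hestenes and Powell \cite{Hestenes,Powell} and is implemented in ALGENCAN \cite{ABMS}. It moves $y$ by the full step $\beta c(x)$, and it multiplies $\beta$ by $\gamma>1$ whenever $\|c(x)\|$ fails to shrink by a factor $\tau<1$.

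Liu and O'Neill \cite{LO} recently showed that this rule matches the worst-case complexity of methods with short dual steps and a fixed penalty schedule. In their experiments it does much better, and it can end with a penalty many orders of magnitude smaller. Their analysis does not explain the difference, since it bounds the penalty by $\cO(\epsilon^{-1})$, as for a pure penalty method. Local theory gives a bounded penalty, but only at solutions with good second-order behavior. This leaves a basic question: \emph{does the adaptive rule ever use a much larger penalty than the problem requires?}

To make the question precise, consider a competitor who knows the problem completely. The competitor chooses $y$ and $\beta$ so that a minimizer of $\phi_{\beta,y}$ over a neighborhood of the solution set has $\|c(x)\|\le\epsilon$. Let $\beta^*(\epsilon)$ be the least penalty for which this is possible. No rule for updating multipliers and penalties can finish with less when its subproblems are minimized exactly over that neighborhood.

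\textbf{Contributions}: Our main result, Theorem \ref{thm:main}, is that the final penalty $\bfin$ of the adaptive rule satisfies
\[
\bfin\le B+\gamma C\,\beta^*(\epsilon)\qquad\text{for any } C>4+2\theta+2/\tau .
\]
Here $\theta$ is a relative subproblem tolerance and $B$ does not depend on $\epsilon$. The factor $\gamma C$ is independent of the problem and its dimensions. With $\theta=0.05$ and the values $\tau=0.8$, $\gamma=1.5$ used in \cite{LO}, one can take $\gamma C=10$. We assume that the data are tame, that the constraints are nondegenerate, and that the iterates settle near a set of local minimizers. The minimizers may be arbitrarily degenerate, and the inner solver may return any approximate stationary point near them. We also prove the following.
\begin{itemize}
\item The penalty stays bounded for every inner solver if and only if the Augmented Lagrangian has a local saddle point. For subanalytic data its worst-case growth is $\Theta(\epsilon^{-p})$ for a rational $p\in[0,1]$, and we characterize $p<1$ (Theorem \ref{thm:growth}).
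\item With a proximal gradient inner solver, the method takes $\tilde\cO(\epsilon^{-2})$ steps. With a looser tolerance it takes $\tilde\cO(\epsilon^{-(3+p)/2})$ steps (Theorem \ref{thm:cost}).
\item Of the four update rules compared in \cite{LO}, only this one is instance-optimal (Section \ref{sec:examples}).
\end{itemize}
The constant $B$ and the constants in the step counts depend on the instance and are not explicit. In particular, we do not claim a better dimension-free worst-case bound.

\section{Related Work}

Boundedness of the adaptive penalty was proved under the linear independence constraint qualification (LICQ), strict complementarity and second-order conditions in \cite{CGT,ABMS}; see also \cite{Bertsekas}. Birgin, Fern\'andez and Mart\'inez \cite{BFM} and Kanzow and Steck \cite{KS} need only a strict constraint qualification and the second-order sufficient condition (SOSC). Fern\'andez and Solodov \cite{FS} proved local linear convergence under SOSC alone, and Izmailov, Kurennoy and Solodov \cite{IKS} treated noncritical multipliers. Related analyses use a primal-dual error bound \cite{DM} or local convexity of the Augmented Lagrangian \cite{Rock23}. These are the closest earlier results. Several allow weaker constraint qualifications than ours, but they do not address how fast the penalty must grow when their hypotheses fail. Rockafellar \cite{Rock74} and Shapiro and Sun \cite{SS} studied when the Augmented Lagrangian has a saddle point. The function $\beta^*$ is a finite-accuracy version of that property.

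The complexity bounds of \cite{BM,GY} distinguish between bounded and unbounded penalties, and \cite{BDM} extends \cite{BM} to growing safeguards. Under a regularity condition on the constraints, the analyses in \cite{Sahin,Li,LO,GG} allow the penalty to reach order $\epsilon^{-1}$. A different way to keep the penalty bounded is to linearize the subproblem or add a proximal term \cite{BST,EN,LDWW}. Such methods change the subproblem and lie outside our comparison. Table \ref{tab} summarizes the bounds. The term instance-optimal is taken from \cite{FLN}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Reference} & \textbf{Constraints} & \textbf{Further assumptions} & \textbf{Penalty}\\
\midrule
\cite{Sahin,Li,LO} & regularity & bounded derivatives & $\cO(\epsilon^{-1})$\\
\cite{CGT,ABMS} & LICQ & second order, strict complementarity & $\cO(1)$\\
\cite{BFM,KS} & strict qualification & SOSC & $\cO(1)$\\
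\cite{FS} & none & SOSC, nearby dual start & $\cO(1)$\\
Theorem \ref{thm:main} & nondegenerate & tame data, local minimizers & $B+\gamma C\beta^*(\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Bounds on the penalty parameter of the method of multipliers.}\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Notation}
All norms are Euclidean. The safeguarding box is $Y=[-y_{\max},y_{\max}]^m$. A point $x$ is a KKT point with multiplier $y$ if $c(x)=0$ and $e(x,y)=0$. The stationarity residual of $\phi_{\beta,y}$ at $x$ is $e(x,y+\beta c(x))$. We write
\[
\Gamma:=\{(x,y,w): w\in\nabla f(x)+J(x)^Ty+\partial g(x)\}.
\]
Under the assumptions below this set is closed, and $e(x,y)$ is the least $\|w\|$ with $(x,y,w)\in\Gamma$.

\subsection{Assumptions}

\begin{assumption}[Smoothness and Tameness]\label{as:tame}
The maps $f$ and $c$ are $C^2$, and $g$ is proper, lower semicontinuous and convex. Their restrictions to closed balls are definable in one o-minimal structure on the real field.
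\end{assumption}

This holds when $f$ and $c$ are real analytic and $g$ is semialgebraic, with the structure of globally subanalytic sets. It therefore covers polynomial and logistic models with bounds or $\ell_1$ terms. We use the following standard facts \cite{vdD,vdDM}.
\begin{itemize}
\item[(T1)] Sets given by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection. A definable set has finitely many connected components, and any two points of one component are joined by a continuous definable path in it.
\item[(T2)] If $z$ lies in the closure of a definable set $A$, there is a continuous definable curve $\zeta$ on $[0,1]$ with $\zeta(0)=z$ and $\zeta(t)\in A$ for $t>0$.
\item[(T3)] The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. In a definable family the number of pieces is bounded.
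\item[(T4)] A positive globally subanalytic function of $t>0$ is $\Theta(t^{r})$ as $t\downarrow0$, for some rational $r$.
\end{itemize}

Our constraint qualification is LICQ, adapted to the nonsmooth term.

\begin{definition}[Nondegeneracy]
The constraints are nondegenerate at $\bar x$ if $g=g_0+h\circ G$ near $\bar x$, where $g_0$ and the $\R^l$-valued map $G$ are $C^2$, the function $h:\R^l\to\R\cup\{\infty\}$ is arbitrary, and the Jacobian of $(c,G)$ at $\bar x$ has rank $m+l$.
\end{definition}

The set of such points is open. For $g=0$, take $l=0$ to obtain LICQ. For bounds or nonnegative slacks, let $G$ list the active coordinates to obtain LICQ for the problem with inequalities. For the $\ell_1$ norm, let $G$ list the zero coordinates. Strict complementarity is never required.

\begin{assumption}[Solution Set]\label{as:sol}
The set $U$ is compact and definable, and the constraints are nondegenerate at each of its points. The minimum $v$ of $F$ over $\{x\in U:c(x)=0\}$ is finite. The set $S$ of minimizers lies in the interior of $U$, and $U$ contains no KKT point outside $S$.
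\end{assumption}

One should think of $U$ as a small neighborhood of $S$. Section \ref{sec:global} shows how such a neighborhood arises for a run with an arbitrary starting point.

\section{Algorithm}

\subsection{Main Algorithm}

Algorithm \ref{alg} is the outer loop of \cite{ABMS,LO} with a relative subproblem tolerance. For a candidate $x_{k+1}$, put
\[
\hat y_{k+1}=y_k+\beta_kc(x_{k+1}),\qquad r_{k+1}=\|c(x_{k+1})\|,\qquad e_{k+1}=e(x_{k+1},\hat y_{k+1}).
\]
We consider a tight and a loose tolerance:
\begin{align}
e_{k+1}&\le\theta\, r_{k+1}\min\{1,\beta_kr_{k+1}\},\label{eq:tight}\\
e_{k+1}&\le\theta\, r_{k+1}.\label{eq:loose}
\end{align}
The loose form is usual in local analyses \cite{ABMS,FS}. A tolerance that is quadratic in the infeasibility appears in the convex criterion of \cite{ES}.

\begin{algorithm}[h]
\caption{Adaptive Augmented Lagrangian Method}\label{alg}
\begin{algorithmic}[1]
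\Require $\epsilon\in(0,1/2]$; $\beta_1>0$; $x_1\in\R^n$, $r_1=\|c(x_1)\|$; $y_1\in Y$; $\gamma>1$; $\tau\in(0,1)$; $\theta\in(0,1]$.
\For{$k=1,2,\dots$}
\State By any method, find $x_{k+1}$ that satisfies $e_{k+1}+r_{k+1}\le\epsilon$ or the chosen tolerance.
\State If $e_{k+1}+r_{k+1}\le\epsilon$, stop with $(x_{k+1},\hat y_{k+1})$ and $\bfin=\beta_k$.
\State Set $\beta_{k+1}=\beta_k$ if $r_{k+1}\le\tau r_k$, and $\beta_{k+1}=\gamma\beta_k$ otherwise.
\State Set $y_{k+1}=\operatorname{proj}_Y(\hat y_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

By separating the cases $r_{k+1}\le\epsilon/2$ and $r_{k+1}>\epsilon/2$, one sees that Step 2 accepts every point with $e_{k+1}\le\eta_k$, where
\begin{equation}\label{eq:eta}
\eta_k=\tfrac{\theta\epsilon}{2}\min\bigl\{1,\tfrac{\beta_k\epsilon}{2}\bigr\}\ \text{ under \eqref{eq:tight}},\qquad
\eta_k=\tfrac{\theta\epsilon}{2}\ \text{ under \eqref{eq:loose}}.
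\end{equation}
Hence Algorithm 1 of \cite{LO} is a special case whenever its forcing sequence is at most $\eta_1$. Our penalty bounds use only the accepted points. They therefore also apply path by path to the stochastic inner loop of \cite{LO}, which checks acceptance exactly.

We say that a run \emph{stays in $U$ from $k_0$} if $k_0\ge2$ and every iterate $x_k$ with $k\ge k_0$ lies in $U$.

\subsection{The Optimal Penalty Parameter}

\begin{definition}
A pair $(\beta,q)\in[0,\infty)\times Y$ attains accuracy $\epsilon$ if some minimizer $x^*$ of $\phi_{\beta,q}$ over $U$ has $\|c(x^*)\|\le\epsilon$. The optimal penalty $\beta^*(\epsilon)$ is the infimum of $\beta$ over all such pairs.
\end{definition}

Take any rule for choosing $(\beta_k,y_k)\in[0,\infty)\times Y$, even one designed for the given problem. If its subproblems are minimized over $U$, then it can satisfy \eqref{eq:stop} only with a penalty of at least $\beta^*(\epsilon)$.

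Other smooth penalty functions do not help. Suppose $x^*$ minimizes $F+P\circ c$ over $U$, where $\nabla P$ is $\beta$-Lipschitz, and put $q=\nabla P(c(x^*))-\beta c(x^*)$. Up to a constant, $\phi_{\beta,q}$ majorizes $F+P\circ c$ with equality at $x^*$. So $x^*$ minimizes $\phi_{\beta,q}$ too. Provided $q\in Y$, accuracy $\epsilon$ again forces $\beta\ge\beta^*(\epsilon)$.

\section{Convergence Analysis}

Assumption \ref{as:tame} is in force throughout this section.

\subsection{Instance Optimality of the Outer Loop}

We begin by recording how nondegeneracy lets us change the constraint value at a controlled cost.

\begin{lemma}\label{lem:move}
Let the constraints be nondegenerate at every point of a compact set $K$. There are constants $\rho,\kappa,L,\Lambda>0$ and, for each $x\in K\cap\dom g$, a vector $\lambda(x)$ with $\|\lambda(x)\|\le\Lambda$ and a map $T_x$ on $\{d\in\R^m:\|d\|\le\rho\}$, such that:
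\begin{enumerate}
\item[(i)] $c(T_x(d))=c(x)+d$ and $\|T_x(d)-x\|\le\kappa\|d\|$;
\item[(ii)] $|F(T_x(d))-F(x)+\lambda(x)^Td|\le\frac L2\|d\|^2$;
\item[(iii)] $\|y-\lambda(x)\|\le\kappa\, e(x,y)$ for every $y\in\R^m$;
\item[(iv)] if $x,x'\in K$, $\|x-x'\|\le\rho$ and $e(x,y)=e(x',y')=0$, then $\|y-y'\|\le L\|x-x'\|$.
\end{enumerate}
Moreover, every local minimizer of \eqref{eq:prob} in $K\cap\dom g$ is a KKT point.
\end{lemma}

\begin{proof}
Fix $\bar x\in K$, and append linear coordinates to $(c,G)$ to obtain a local $C^2$ diffeomorphism $\chi$. For $x$ in a small closed ball around $\bar x$ and small $d$, define
\[
T_x(d)=\chi^{-1}\bigl(\chi(x)+(d,0,0)\bigr),\qquad H(x,d)=(f+g_0)(T_x(d)),\qquad \lambda(x)=-\nabla_dH(x,0).
\]
Then (i) holds, $H$ is $C^2$, and $\lambda$ is bounded and Lipschitz on the ball. Since $G(T_x(d))=G(x)$, we have $F(T_x(d))-F(x)=H(x,d)-H(x,0)$ for $x\in\dom g$. This gives (ii).

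Let $R$ be the derivative of $T_x$ at $0$, so that $J(x)R=I$ and $\|R\|\le\kappa$. If $(x,y,w)\in\Gamma$, then (ii) and the subgradient inequality for $g$ give, as $t\downarrow0$,
\[
-t\lambda(x)^Td+o(t)=F(T_x(td))-F(x)\ge t\,(w-J(x)^Ty)^TRd+o(t).
\]
This holds for every $d$, so $y-\lambda(x)=R^Tw$. Parts (iii) and (iv) follow on the ball. Now cover $K$ by the interiors of finitely many such balls, assign one ball to each $x$, and take $\rho$ smaller than a Lebesgue number of the cover.

Finally, let $\bar x$ be a local minimizer, and let $x_j$ minimize $F(x)+\frac j2\|c(x)\|^2+\|x-\bar x\|^2$ over a small closed ball around $\bar x$. Then $x_j\to\bar x$ and $e(x_j,jc(x_j))\to0$. By (iii) on that ball, $jc(x_j)$ is bounded. Since $\Gamma$ is closed, $\bar x$ is a KKT point.
\end{proof}

Under Assumption \ref{as:sol} we take $K=U$. We shrink $\rho$ so that all points within $(1+\kappa)\rho$ of $S$ are interior to $U$. Thus $T_x(d)\in U$ whenever $\dist(x,S)\le\rho$. Given a penalty $\beta\ge0$, we always write
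\[
M:=\beta+L.
\]
Parts (i) and (ii) imply
\begin{equation}\label{eq:upper}
\phi_{\beta,q}(T_x(d))\le\phi_{\beta,q}(x)-\bigl(\lambda(x)-q-\beta c(x)\bigr)^Td+\tfrac M2\|d\|^2 .
\end{equation}

The next lemma shows that a successful competitor has a small duality gap.

\begin{lemma}\label{lem:gap}
Let Assumption \ref{as:sol} hold.
\begin{enumerate}
\item[(i)] Let $x_j$ minimize $\phi_{\beta_j,q_j}$ over $U$, with $\beta_j\ge0$ and $q_j\in Y$. If $\beta_j\to\infty$, then $c(x_j)\to0$. If $c(x_j)\to0$, then $\dist(x_j,S)\to0$.
\item[(ii)] There is $\epsilon_0\in(0,\rho/2]$ with the following property. If $x^*$ minimizes $\phi_{\beta,q}$ over $U$, $q\in Y$ and $\|c(x^*)\|\le\epsilon_0$, then $\dist(x^*,S)\le\rho$ and $e(x^*,q+\beta c(x^*))=0$. Also, $x'=T_{x^*}(-c(x^*))$ is a feasible point of $U$ with
\begin{equation}\label{eq:restore}
v\le F(x')\le\phi_{\beta,q}(x^*)+\tfrac M2\|c(x^*)\|^2 .
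\end{equation}
\end{enumerate}
In particular, $\beta^*(\epsilon)$ is finite, and if $(\beta,q)$ attains accuracy $\epsilon\le\epsilon_0$, then $\phi_{\beta,q}\ge v-\frac M2\epsilon^2$ on $U$.
\end{lemma}

\begin{proof}
Comparison with a point of $S$ gives $\phi_{\beta_j,q_j}(x_j)\le v$. Since $F$ is bounded below on $U$, the products $\beta_j\|c(x_j)\|^2$ are bounded. If $c(x_j)\to0$, then $\limsup F(x_j)\le v$, so all limit points lie in $S$ by lower semicontinuity. This proves (i).

By (i), $\dist(x^*,S)\le\rho$ when $\epsilon_0$ is small. Then $x^*$ is interior to $U$ and hence stationary. Lemma \ref{lem:move}(iii) gives $\lambda(x^*)=q+\beta c(x^*)$, and \eqref{eq:upper} gives \eqref{eq:restore}.
\end{proof}

We also need a chain rule along curves in $\Gamma$.

\begin{lemma}\label{lem:chain}
Let $(x(t),y(t),w(t))$ be a continuous curve in $\Gamma$ and put $b(t)=c(x(t))$. Then $F(x(t))$ is continuous. Wherever $x$ is differentiable, its derivative is $w^Tx'-y^Tb'$.
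\end{lemma}

\begin{proof}
The subgradient $\xi=w-\nabla f(x)-J(x)^Ty\in\partial g(x)$ is continuous in $t$, and
\[
\xi(s)^T(x(t)-x(s))\le g(x(t))-g(x(s))\le\xi(t)^T(x(t)-x(s)).
\]
So $g(x(t))$ is continuous and has derivative $\xi^Tx'$. Adding the derivative of $f(x(t))$ completes the proof.
\end{proof}

The following lemma is the core of the paper. It shows that a lower bound on one Augmented Lagrangian controls the multipliers of \emph{all} nearly KKT points in $U$, whatever their function values. The proof joins such a point to $S$ by a curve in $\Gamma$. The curve may be long compared with $\|c(x)\|$, but the change in $\phi_{\beta,q}$ is governed by the motion of $c$ alone, and that motion is almost straight. We then integrate a version of Glaeser's inequality for nonnegative functions \cite{Glaeser}. The use of curve selection is in the tradition of proofs of \L ojasiewicz inequalities; see \cite{Kurdyka}.

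\begin{lemma}\label{lem:key}
Let Assumption \ref{as:sol} hold and let $\delta\in(0,1]$. There is $\sigma>0$ with the following property. Suppose that
\begin{equation}\label{eq:support}
\beta\ge0,\qquad q\in\R^m,\qquad 0\le a\le\rho/2,\qquad \phi_{\beta,q}\ge v-\tfrac M2a^2\ \text{ on } U.
\end{equation}
Then every $(x,y)$ with $x\in U$ and $e(x,y)+\|c(x)\|\le\sigma$ satisfies
\begin{equation}\label{eq:key}
\|y-q-\beta c(x)\|\le M\bigl(a+(1+\delta)\|c(x)\|\bigr)+\delta\sqrt{M\,e(x,y)} .
\end{equation}
The number $\sigma$ does not depend on $(\beta,q,a)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a curve of counterexamples.} Let $\mathcal B$ consist of all $(x,y,w)\in\Gamma$ with $x\in U$ for which some triple $(\beta,q,a)$ satisfies \eqref{eq:support} and
\begin{equation}\label{eq:bad}
\|y-q-\beta c(x)\|> M\bigl(a+(1+\delta)\|c(x)\|\bigr)+\delta\sqrt{M\|w\|}.
\end{equation}
By (T1), $\mathcal B$ is definable. If the lemma fails, $\mathcal B$ contains a sequence with $w_j\to0$ and $c(x_j)\to0$. Lemma \ref{lem:move}(iii) bounds $y_j$, so a subsequence tends to some $(\bar x,\bar y,0)\in\Gamma$. Here $\bar x$ is a KKT point in $U$, so $\bar x\in S$. By (T2) there is a continuous definable curve $(x(t),y(t),w(t))$ that starts at $(\bar x,\bar y,0)$ and lies in $\mathcal B$ for $t>0$.

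Put $b(t)=c(x(t))$. By (T3), for small $t>0$ the curve is $C^1$, the coordinates of $x$ and $b$ are monotone, and $\|w\|$ is nondecreasing. Hence the lengths $\ell_x(t)=\int_0^t\|x'\|$ and $\ell_b(t)=\int_0^t\|b'\|$ tend to zero with $t$. We claim that, for small $t$,
\begin{equation}\label{eq:straight}
\ell_b(t)\le(1+\delta)\|b(t)\|.
\end{equation}
This is trivial if $b$ vanishes near $0$. Otherwise, by (T3), $b'\neq0$ for small $t>0$, and $b'/\|b'\|$ tends to a unit vector $u$. Then $\|b(t)\|\ge\int_0^tu^Tb'\ge\ell_b(t)/(1+\delta)$ for small $t$, as claimed.

Define
\[
E(t):=\int_0^t\|w\|\bigl(\|x'\|+\kappa\|b'\|\bigr)\le\|w(t)\|\bigl(\ell_x(t)+\kappa\ell_b(t)\bigr).
\]
Fix $t>0$ so small that \eqref{eq:straight} holds, $\ell_x(t)\le\rho$, and
\begin{equation}\label{eq:small}
\ell_b(t)+\sqrt{2E(t)/L}<\frac\rho2,\qquad \sqrt{2E(t)}+\frac{\kappa\|w(t)\|}{\sqrt L}\le\delta\sqrt{\|w(t)\|}.
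\end{equation}
None of these conditions involves $(\beta,q,a)$. Now fix a triple that satisfies \eqref{eq:support} and \eqref{eq:bad} at this $t$. For $s\in[0,t]$ put
\[
\Phi(s)=\phi_{\beta,q}(x(s))-v+\tfrac M2a^2\ge0,\qquad z(s)=\lambda(x(s))-q-\beta b(s).
\]
Note that $\Phi(0)=Ma^2/2$.

\emph{Step 2: two pointwise inequalities.} Since $\dist(x(s),S)\le\rho$, inequalities \eqref{eq:upper} and \eqref{eq:support} give
\[
0\le\Phi(s)-z(s)^Td+\tfrac M2\|d\|^2\qquad\text{for }\|d\|\le\rho .
\]
If $\|z(s)\|>M\rho$, the choice $d=\rho z/\|z\|$ yields $\Phi(s)>M\rho^2/2$. Otherwise we may take $d=z/M$. Therefore
\begin{equation}\label{eq:glaeser}
\Phi(s)\le M\rho^2/2\quad\Longrightarrow\quad\|z(s)\|\le\sqrt{2M\Phi(s)} .
\end{equation}
By Lemma \ref{lem:chain}, $\Phi$ is continuous on $[0,t]$. By the same lemma and Lemma \ref{lem:move}(iii), on $(0,t]$ we have
\begin{equation}\label{eq:deriv}
\Phi'=w^Tx'-(y-q-\beta b)^Tb'\le\|z\|\,\|b'\|+E' .
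\end{equation}

\emph{Step 3: integration.} For $\iota>0$, define the positive function
\[
\psi(s)=\sqrt{\tfrac2M\bigl(\Phi(s)+E(t)-E(s)+\iota\bigr)} .
\]
Then $\psi(0)\le a+\sqrt{2(E(t)+\iota)/M}$. Since $a\le\rho/2$ and $M\ge L$, \eqref{eq:small} gives $\psi(0)+\ell_b(t)<\rho$ for small $\iota$. As long as $\psi\le\rho$, \eqref{eq:glaeser} gives $\|z\|\le M\psi$, and \eqref{eq:deriv} gives
\[
\psi'=\frac{\Phi'-E'}{M\psi}\le\|b'\| .
\]
Hence $\psi$ never reaches $\rho$ on $[0,t]$, and $\|z(t)\|\le M\psi(t)\le M(\psi(0)+\ell_b(t))$. Let $\iota\downarrow0$ and apply Lemma \ref{lem:move}(iii) once more to get
\[
\|y(t)-q-\beta b(t)\|\le M\bigl(a+\ell_b(t)\bigr)+\sqrt{2ME(t)}+\kappa\|w(t)\| .
\]
By \eqref{eq:straight}, \eqref{eq:small} and $M\ge L$, this contradicts \eqref{eq:bad}.
\end{proof}

Before applying the lemma, we note the coarse bounds that follow from the argument of \cite[Section 5.1]{LO}.

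\begin{lemma}\label{lem:coarse}
Let Assumption \ref{as:sol} hold and put $D=\Lambda+\kappa\max_U\|c\|+\max_Y\|y\|$. In a run that stays in $U$ from $k_0$, every non-final iteration $k\ge k_0$ satisfies
\begin{equation}\label{eq:coarse}
\beta_kr_{k+1}\le D,\qquad \epsilon<(1+\theta)r_{k+1},\qquad \beta_k\le 2D/\epsilon .
\end{equation}
At most $\cO(\log\epsilon^{-1})$ iterations $k\ge k_0$ share one penalty value, and the run stops after $\cO(\log^2\epsilon^{-1})$ such iterations.
\end{lemma}

\begin{proof}
Both tolerances give $e_{k+1}\le\theta r_{k+1}$. The first bound follows from $\beta_kr_{k+1}=\|\hat y_{k+1}-y_k\|$ and Lemma \ref{lem:move}(iii). The second holds because the stopping test fails, and the third combines them. While the penalty is unchanged, $r_k$ shrinks by the factor $\tau$ and lies between $\epsilon/2$ and $\max_U\|c\|$. The third bound allows $\cO(\log\epsilon^{-1})$ penalty values.
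\end{proof}

We can now prove the main result.

\begin{theorem}[Instance Optimality]\label{thm:main}
Let Assumptions \ref{as:tame} and \ref{as:sol} hold, and let $C>4+2\theta+2/\tau$. There is a constant $B$, independent of $\epsilon$, of the starting point and of the inner solver, such that every run of Algorithm \ref{alg} that stays in $U$ from $k_0$ satisfies:
\begin{enumerate}
\item[(i)] under the tight tolerance, $\ \bfin\le\max\{\beta_{k_0},\ B+\gamma C\beta^*(\epsilon)\}$;
\item[(ii)] under the loose tolerance, $\ \bfin\le\max\bigl\{\beta_{k_0},\ B\sqrt{(1+\beta^*(\epsilon))/\epsilon}\bigr\}$.
\end{enumerate}
Conversely, for all sufficiently large $\beta_1$, exact minimization over $U$ is a valid inner solver under either tolerance, and it gives $\bfin\ge\beta^*(\epsilon)$.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1]$ so small that, for $t\ge0$,
\begin{equation}\label{eq:delta}
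t\le2(1+\theta)+(1+1/\tau)\bigl(2+\delta+\delta\sqrt t\,\bigr)\quad\Longrightarrow\quad t\le C .
\end{equation}
This is possible because $\sqrt t\le1+t$ and the right side equals $4+2\theta+2/\tau$ at $\delta=0$. Take $\sigma$ from Lemma \ref{lem:key} and set $B_0=2D/\min\{\tau\sigma,\epsilon_0\}$.

Consider an iteration $k\ge k_0$ at which the penalty is increased and $\beta_k\ge B_0$. Write $r=r_{k+1}$, so that $r_k<r/\tau$. By \eqref{eq:coarse}, $2r\le\min\{\tau\sigma,\epsilon_0\}$ and $\epsilon\le\epsilon_0$. Iterations $k-1$ and $k$ both meet the tolerance, so $e_j+r_j\le2r_j\le\sigma$ for $j\in\{k,k+1\}$.

Let $(\beta,q)$ be any pair that attains accuracy $\epsilon$. By Lemma \ref{lem:gap}, condition \eqref{eq:support} holds with $a=\epsilon$. Since $\beta\le M$, Lemma \ref{lem:key} gives
\[
\|\hat y_j-q\|\le M\bigl(\epsilon+(2+\delta)r_j\bigr)+\delta\sqrt{Me_j},\qquad j\in\{k,k+1\}.
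\]
Because $q\in Y$, the projection satisfies $\|y_k-q\|\le\|\hat y_k-q\|$. The full dual step gives $\beta_kr=\|\hat y_{k+1}-y_k\|$. Combining these facts with $\epsilon<(1+\theta)r$, we obtain
\begin{equation}\label{eq:master}
\beta_k\le M\bigl(2(1+\theta)+(2+\delta)(1+1/\tau)\bigr)+\frac{\delta\sqrt M}{r}\bigl(\sqrt{e_k}+\sqrt{e_{k+1}}\bigr).
\end{equation}

Under \eqref{eq:tight}, we have $e_{k+1}\le\beta_kr^2$ and $e_k\le\beta_{k-1}r_k^2\le\beta_kr^2/\tau^2$. So $t=\beta_k/M$ satisfies the hypothesis of \eqref{eq:delta}, and $\beta_k\le C(\beta+L)$. Taking the infimum over $(\beta,q)$ gives $\beta_k\le C(\beta^*(\epsilon)+L)$. Thus every increase at an iteration $k\ge k_0$ produces a value of at most $\gamma\max\{B_0,C(\beta^*(\epsilon)+L)\}$. This proves (i).

Under \eqref{eq:loose}, we have $e_k,e_{k+1}\le r/\tau$ and $r>\epsilon/2$. With $M^*=\beta^*(\epsilon)+L$, inequality \eqref{eq:master} gives $\beta_k\le C_1(M^*+\sqrt{M^*/\epsilon})$, where $C_1$ depends only on $\tau$. Also $\beta_k\le2D/\epsilon$, and $\min\{C_1M^*,2D/\epsilon\}\le\sqrt{2C_1DM^*/\epsilon}$. This proves (ii).

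For large $\beta_1$, Lemma \ref{lem:gap} shows that every minimizer over $U$ has $e_{k+1}=0$. The last pair $(\beta_k,y_k)$ of such a run attains accuracy $\epsilon$, which proves the converse.
\end{proof}

\subsection{Growth of the Penalty Parameter}

Theorem \ref{thm:main} reduces the behavior of the penalty to a static property of the problem, which we now describe. Each point of $S$ has exactly one multiplier, by Lemma \ref{lem:move}.

\begin{theorem}[Growth of the Optimal Penalty]\label{thm:growth}
Let Assumptions \ref{as:tame} and \ref{as:sol} hold. Then $\beta^*(\epsilon)=\cO(\epsilon^{-1})$, and:
\begin{enumerate}
\item[(i)] $\beta^*$ is bounded if and only if there is a local saddle point, that is, $\phi_{\bar\beta,\bar y}\ge v$ on $U$ for some $\bar\beta\ge0$ and $\bar y\in Y$.
\item[(ii)] $\beta^*(\epsilon)=o(\epsilon^{-1})$ if and only if all points of $S$ have the same multiplier $\bar y$, and $\bar y\in Y$.
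\item[(iii)] In case (ii), suppose $F(x)\ge v+\mu\dist(x,S)^\alpha$ at the feasible points of $U$, with $\mu>0$ and $\alpha\ge2$. Then $\beta^*(\epsilon)=\cO(\epsilon^{-(\alpha-2)/(\alpha-1)})$.
\item[(iv)] In the globally subanalytic structure, $1+\beta^*(\epsilon)=\Theta(\epsilon^{-p})$ for a rational $p\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $q\in Y$, let $x_\beta$ minimize $\phi_{\beta,q}$ over $U$, and put $b_\beta=c(x_\beta)$. For large $\beta$, Lemmas \ref{lem:move} and \ref{lem:gap} give $\beta b_\beta=\lambda(x_\beta)-q$, which is bounded. Hence $\beta^*(\epsilon)=\cO(\epsilon^{-1})$. The function $\beta^*$ is definable by (T1), so (T4) gives (iv).

For each small $\epsilon$, choose $(\beta_\epsilon,q_\epsilon)$ attaining accuracy $\epsilon$ with $\beta_\epsilon\le\beta^*(\epsilon)+1$. By Lemma \ref{lem:gap},
\[
\phi_{\beta_\epsilon,q_\epsilon}\ge v-\tfrac12(\beta_\epsilon+L)\epsilon^2\quad\text{on }U.
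\]
If $\beta^*$ is bounded, a subsequential limit of these pairs gives a saddle point. Conversely, at a saddle point every element of $S$ minimizes $\phi_{\bar\beta,\bar y}$, so $\beta^*\le\bar\beta$. This proves (i).

Let $\bar x\in S$ have multiplier $\bar y$. Lemma \ref{lem:key} at $(\bar x,\bar y)$ gives $\|\bar y-q_\epsilon\|\le(\beta_\epsilon+L)\epsilon$. If $\beta^*(\epsilon)=o(\epsilon^{-1})$, every such $\bar y$ therefore equals $\lim q_\epsilon\in Y$. Conversely, let $q=\bar y\in Y$ be the common multiplier. For large $\beta$, Lemma \ref{lem:move}(iv) gives
\begin{equation}\label{eq:holder}
\beta\|b_\beta\|\le L\dist(x_\beta,S).
\end{equation}
The right side tends to zero by Lemma \ref{lem:gap}(i). So for each fixed $t>0$, the pair $(t/\epsilon,\bar y)$ attains accuracy $\epsilon$ when $\epsilon$ is small. This proves (ii).

For (iii), let $\beta$ be large and $x'=T_{x_\beta}(-b_\beta)$. Since $\phi_{\beta,\bar y}(x_\beta)\le v$, inequality \eqref{eq:restore} gives $F(x')\le v+\beta\|b_\beta\|^2$. Hence
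\[
\dist(x_\beta,S)\le\kappa\|b_\beta\|+(\beta\|b_\beta\|^2/\mu)^{1/\alpha}.
\]
Insert this in \eqref{eq:holder} with $\beta\ge2L\kappa$. Either $b_\beta=0$ or $\beta^{\alpha-1}\|b_\beta\|^{\alpha-2}\le(2L)^\alpha/\mu$, and (iii) follows.
\end{proof}

By Theorem \ref{thm:main}, each statement carries over to the worst case of $\bfin$ over inner solvers that meet the tight tolerance and stay in $U$. Part (i) thus characterizes the bounded-penalty regime of \cite{BM} in this setting. Part (ii) says exactly when the method improves on the order $\epsilon^{-1}$. For subanalytic data the improvement is then by a power of $\epsilon$, and this is always the case when $S$ is a single point whose multiplier lies in $Y$.

\subsection{Arbitrary Starting Points}\label{sec:global}

We next show how a monotone run comes to satisfy the hypotheses above. Write $\phi_k=\phi_{\beta_k,y_k}$, and consider an infinite run in which the stopping test is switched off and every iterate meets the tolerance. Cutting it at the first pair that satisfies \eqref{eq:stop} gives a run of Algorithm \ref{alg}.

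We assume below that $\beta_kr_{k+1}$ is bounded. For bounded iterates this follows from the regularity condition of \cite{LO},
\begin{equation}\label{eq:reg}
\nu\|c(x_{k+1})\|\le\dist\bigl(-J(x_{k+1})^Tc(x_{k+1}),\ \partial g(x_{k+1})/\beta_k\bigr),
\end{equation}
which implies $\nu\beta_kr_{k+1}\le\|\nabla f(x_{k+1})+J(x_{k+1})^Ty_k\|+e_{k+1}$.

\begin{theorem}[Global Behavior]\label{thm:global}
Let Assumption \ref{as:tame} hold. Suppose the set $\mathcal K$ of KKT points is compact and the constraints are nondegenerate on it. Consider an infinite run with bounded iterates, bounded $\beta_kr_{k+1}$, and $\phi_k(x_{k+1})\le\phi_k(x_k)$ for all $k$. Then either the penalty is bounded, or the following holds.

Let $S$ be the union of the connected components of $\mathcal K$ that contain a limit point. Then $\dist(x_k,S)\to0$ and $F$ is constant on $S$. If $S$ consists of local minimizers, then for every small $\varrho>0$ the set $U=\{x:\dist(x,S)\le\varrho\}$ satisfies Assumption \ref{as:sol}, and Theorem \ref{thm:main} applies with a $k_0$ independent of $\epsilon$.
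\end{theorem}

\begin{proof}
Along a definable path in $\mathcal K$, the multiplier is continuous by Lemma \ref{lem:move}(iv). Lemma \ref{lem:chain} and (T3) show that $F$ is constant along the path. By (T1), $\mathcal K$ has finitely many components and $F$ is constant on each.

Suppose $\beta_k\to\infty$. Then $r_k\to0$, $e_k\to0$ and $\hat y_k$ is bounded, so all limit points lie in $\mathcal K$. There is a bounded sequence $\xi_k\in\partial g(x_k)$. The subgradient inequality and lower semicontinuity then give $g(x_k)\to g(\bar x)$ along any subsequence tending to $\bar x$. So $F(x_k)$ approaches the finite set $F(\mathcal K)$.

Both $\beta_kr_{k+1}$ and $\beta_kr_k\le\gamma\beta_{k-1}r_k$ are bounded. Hence $\phi_k-F$ tends to zero at $x_k$ and at $x_{k+1}$, and monotonicity gives $F(x_{k+1})\le F(x_k)+o(1)$. The element of $F(\mathcal K)$ nearest to $F(x_k)$ is therefore eventually nonincreasing, and so eventually equal to a constant $v$. Thus $F=v$ on $S$, and $\dist(x_k,S)\to0$.

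If $S$ consists of local minimizers, it has an open neighborhood that contains no other KKT point, on which the constraints are nondegenerate, and whose feasible points satisfy $F\ge v$. A feasible point of this neighborhood with $F=v$ is a local minimizer. By Lemma \ref{lem:move} it is a KKT point, so it lies in $S$. For small $\varrho$ the neighborhood contains $U$, which verifies Assumption \ref{as:sol}.
\end{proof}

\subsection{Deterministic Complexity Result}

Finally, we count gradient evaluations. The next lemma is a quantitative Sard estimate of a known type \cite{YC,Kurdyka}. We include the short proof because it must hold uniformly in $\beta$.

\begin{lemma}\label{lem:sard}
Let $X$ be a closed ball. There is $N$ such that, for all $\beta\ge0$, $y\in\R^m$ and $s>0$, the set
\[
A=\{\phi_{\beta,y}(x): x\in X,\ e(x,y+\beta c(x))\le s\}
\]
is a union of at most $N$ points and intervals, each of length at most $Ns$.
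\end{lemma}

\begin{proof}
For $t\in A$, use (T1) to select $x(t)\in X$ and $w(t)$, definably in $(t,\beta,y,s)$, such that
\[
\phi_{\beta,y}(x(t))=t,\qquad \|w(t)\|\le s,\qquad \bigl(x(t),\,y+\beta c(x(t)),\,w(t)\bigr)\in\Gamma .
\]
By (T3), $A$ splits into a bounded number of points and open intervals on which $x$ and $w$ are $C^1$ and the coordinates of $x$ are monotone. On such an interval, Lemma \ref{lem:chain} gives $1=w^Tx'\le s\|x'\|$. Its length is therefore at most $sn\diam X$.
\end{proof}

\begin{theorem}[Overall Complexity]\label{thm:cost}
Let Assumptions \ref{as:tame} and \ref{as:sol} hold, and consider a run that stays in $U$ from $k_0$. Suppose each subproblem is solved by the proximal gradient method, started at $x_k$ and stopped at the first acceptable iterate. Suppose the inner iterates lie in a fixed ball $X$ and the stepsize is $1/L_k$, where $L_k=L_0(1+\beta_k)$ is a Lipschitz constant on $X$ for the gradient of the smooth part of $\phi_k$. Then the number of proximal gradient steps in iterations $k\ge k_0$ is
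\[
\cO\bigl(\epsilon^{-2}\log^2\epsilon^{-1}\bigr)\ \text{ under \eqref{eq:tight}},\qquad
\cO\bigl(\epsilon^{-3/2}\sqrt{1+\beta^*(\epsilon)}\,\log\epsilon^{-1}\bigr)\ \text{ under \eqref{eq:loose}}.
\]
The constants depend on the problem, $U$, $X$, the algorithm parameters and $\beta_{k_0}$.
\end{theorem}

\begin{proof}
Fix $k$, and let $x^t$ and $e^t$ be the inner iterates and their stationarity residuals. The standard proximal gradient estimates (see \cite[Lemma 5.5]{LO}) give, for $t\ge1$,
\[
e^t\le2L_k\|x^t-x^{t-1}\|,\qquad
\phi_k(x^{t-1})-\phi_k(x^t)\ge\frac{L_k}2\|x^t-x^{t-1}\|^2\ge\frac{(e^t)^2}{8L_k}.
\]
Consider the indices $t\ge1$ with $e^t\in(s/2,s]$. Their function values lie in the set $A$ of Lemma \ref{lem:sard} and are more than $s^2/(32L_k)$ apart. So there are at most $N(1+32NL_k/s)$ of them. There are none if $s\ge4L_k\diam X$, so the count is $\cO(L_k/s)$ for every $s$. Each rejected iterate has $e^t>\eta_k$, with $\eta_k$ from \eqref{eq:eta}. Summing over $s=2^j\eta_k$, $j\ge1$, shows that the subproblem takes $1+\cO(L_k/\eta_k)$ steps.

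Under \eqref{eq:tight}, $L_k/\eta_k=\cO(\epsilon^{-2})$ because $\beta_1\le\beta_k=\cO(\epsilon^{-1})$. Lemma \ref{lem:coarse} bounds the number of subproblems. Under \eqref{eq:loose}, $L_k/\eta_k=\cO(\beta_k/\epsilon)$. Lemma \ref{lem:coarse} and the geometric growth of the penalty give $\sum_{k\ge k_0}\beta_k=\cO(\bfin\log\epsilon^{-1})$. Theorem \ref{thm:main}(ii) completes the proof.
\end{proof}

On a fixed tame problem, both bounds are of lower order than the $\tilde\cO(\epsilon^{-3})$ of \cite{LO}. The second one reflects the dual steps directly. It falls from $\tilde\cO(\epsilon^{-2})$ to $\tilde\cO(\epsilon^{-3/2})$ as $p$ goes from $1$ to $0$.

\section{Examples}\label{sec:examples}

Throughout this section $y_{\max}\ge1$, and $U$ is a sufficiently large ball around the origin. In the two-variable examples, $x=(u,b)$ and $c(x)=b$. Unless stated otherwise, $g=0$.

\subsection{Every Growth Rate Occurs}

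Let $f=u^{2j}+u^ib$ with integers $1\le i<j$. Then $S=\{0\}$, with multiplier $0$. The pairs with $e=0$ satisfy
\[
y=-u^i,\qquad u^{i-1}(2ju^{2j-i}+ib)=0 .
\]
Those with $u\ne0$ have $|y|=\Theta(|b|^{1-p})$, where $p=(2j-2i)/(2j-i)$. Let $(\beta,q)$ attain a small accuracy $\epsilon$. Apply Lemma \ref{lem:key}, with $\delta=1$, at the origin and at such a pair with $|b|=\epsilon$. This gives $|y|\le5M\epsilon$, so $\beta^*(\epsilon)=\Omega(\epsilon^{-p})$. For large $\beta$, a minimizer of $\phi_{\beta,0}$ has $y=\beta b$, so $b=0$ or $\beta=\Theta(|b|^{-p})$. Hence $\beta^*(\epsilon)=\Theta(\epsilon^{-p})$, and every rational $p\in(0,1)$ arises.

For $p=1$, take $f=ub$ and let $g$ be the indicator of $\{|u|\le1\}$. Each point $(u,0)$ with $|u|\le1$ is a solution with multiplier $-u$, so Theorem \ref{thm:growth}(ii) and (iv) give $p=1$. The order $\epsilon^{-1}$ in \cite{LO} therefore cannot be improved in general.

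\subsection{The Four Update Rules}

The experiments in \cite{LO} combine full or short dual steps with an adaptive or an always increasing penalty. Consider $f(x)=\frac12(x-1)^2$ and $c(x)=x$, with $x_1=1/2$, $y_1=0$ and exact subproblem solutions. The multiplier is $1$ and $\beta^*\equiv0$. By Theorem \ref{thm:main}, the adaptive rule with full steps has a bounded penalty.

With full steps and $\beta_{k+1}=\gamma\beta_k$, one computes $x_{k+1}=1-y_{k+1}=\prod_{j\le k}(1+\beta_j)^{-1}$. So $\log(1/x_{k+1})=\frac12k^2\log\gamma+\cO(k)$, and
\[
\log\bfin\sim\sqrt{2\log\gamma\,\log\epsilon^{-1}} .
\]
The final penalty thus exceeds every power of $\log\epsilon^{-1}$.

The short steps of \cite{Sahin} move the multiplier by a total of at most
\[
\|c(x_1)\|\sum_{k\ge1}\frac{\log^22}{(k+1)\log^2(k+2)}<\|c(x_1)\|=\frac12 .
\]
Hence $x_{k+1}=(1-y_k)/(1+\beta_k)\ge1/(2+2\beta_k)$, and $\bfin=\Omega(\epsilon^{-1})$ under either penalty update.

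\subsection{The Hypotheses Are Needed}

In each example below, $\beta^*\equiv0$ and only one hypothesis of Theorem \ref{thm:main}(i) fails. We exhibit an infinite run with $r_k>0$ for $k\ge2$ and $\beta_k\to\infty$. It follows that $\bfin\to\infty$ as $\epsilon\to0$.

\emph{Nondegeneracy cannot be weakened to \eqref{eq:reg}.} Let $f=0$, $g(x)=\frac23|x|^{3/2}$, $c(x)=x$ and $y_1=1$. Condition \eqref{eq:reg} holds with $\nu=1$. Exact solves give $y_{k+1}>0$, $r_{k+1}=y_{k+1}^2$ and $y_k=y_{k+1}(1+\beta_ky_{k+1})$. If the penalty were bounded, the test in Step 4 would eventually always pass. Then $y_k\to0$, and so $r_{k+1}/r_k\to1$, a contradiction.

\emph{The tight tolerance cannot be replaced by the loose one.} Let $f=\frac12(b-u^3)^2$, $y_1=1$ and $s\in(\tau,1)$. The point with $b=-(1-s)y_k/\beta_k$ and $u^3=sy_k+b$ has $\hat y_{k+1}=sy_k$ and $e_{k+1}=3su^2y_k$. It meets \eqref{eq:loose} when $3su^2\beta_k\le\theta(1-s)$. Let the solver return it in that case, and the stationary point $(0,-y_k/(1+\beta_k))$ otherwise. Then $y_k\downarrow0$. With a bounded penalty the first choice would eventually always be made, giving $r_{k+1}/r_k=s>\tau$, a contradiction. Under \eqref{eq:tight} the penalty is bounded on this problem, although SOSC fails.

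\emph{Tameness cannot be replaced by smoothness.} Let $f=\frac12(b-\omega(u))^2$, where $\omega$ is $C^\infty$ and odd, $\omega'>0$ away from $0$, and $\omega(1/j)=2^{-j}$ for $j\ge1$. Then Assumption \ref{as:sol} holds with $S=\{0\}$. Start with $y_1=0$ and $j=1$, and let the solver return
\[
u=1/j,\qquad b=(2^{-j}-y_k)/(1+\beta_k).
\]
This gives $\hat y_{k+1}=2^{-j}-b\in[0,1]$ and $e_{k+1}\le\omega'(1/j)$. While $j$ is fixed, $r_{k+1}=r_k/(1+\beta_k)$, so $y_k\to2^{-j}$ and $(1+\beta_k)r_k\to0$. After finitely many iterations, a switch to $j+1$ therefore makes the test in Step 4 fail. Repeating this forces $\beta_k\to\infty$.

The numbers $r_k$ and $\beta_k$ do not depend on the slopes $\omega'(1/j)$, and each $j$ is used finitely often. So the slopes can be chosen small enough for \eqref{eq:tight}. To construct $\omega'$ on $u>0$, take a sufficiently small positive smooth function that is flat at $0$, and add a rescaled bump of the required mass inside each interval $(1/(j+1),1/j)$.

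\section{Conclusion}

On tame problems with nondegenerate constraints, full dual steps and the classical feasibility test find the required penalty up to an absolute factor and an additive constant, however degenerate the minimizers are. This gives a theoretical reason for the advantage observed in \cite{LO}, and it replaces second-order sufficient conditions for a bounded penalty by an exact criterion.

Two questions remain open. The first is to bound the additive constant explicitly for polynomial data. The second is whether a different multiplier update can be instance-optimal under the weaker condition \eqref{eq:reg}, where the classical one is not.

\end{document}
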